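# A dimension-free iteration bound for smoothed semidefinite optimization inside the Pataki range

Claude

*Autonomous unpublished manuscript*

**Abstract.** Take a semidefinite optimization (SDO) problem of order $n$ with $m\le N=n(n+1)/2$ constraints and arbitrary data of norm at most one, and add Gaussian noise of norm about $\sigma$. Suppose that the perturbed problem has a solution of norm at most $R$ whose rank satisfies both Pataki inequalities with slack $\gamma N$, which requires $m\ge\gamma N$. We prove that an infeasible large-update path following algorithm with fixed scaling reaches accuracy $\varepsilon$ in $O((R/(\sigma\gamma))^5\log(2R/\varepsilon))$ iterations, outside an exceptional event. For fixed $R,\sigma,\gamma$, this event has probability $e^{-\Omega(n^2)}$, the bound is independent of $n$ and $m$, and the work per digit is linear in the input size. For small $\sigma$ and large $n$, we also show that both hypotheses hold with high probability if a strictly feasible problem with at most $N/3$ constraints is normalized at a central point, perturbed, and given $\lceil\sigma N\rceil$ additional random constraints.

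*Keywords:* semidefinite optimization, path following, smoothed analysis, error bound.
*AMS Subject Classification:* 90C22, 90C51, 60B20.

## 1 Introduction

The iteration bounds of interior-point methods (IPMs) grow with the dimension much faster than the observed iteration counts. Peng, Roos and Terlaky [14] used kernel functions to reduce the large-update bound for linear optimization (LO) and SDO to $O(\sqrt n\log n\log(n/\varepsilon))$; see also [7]. Djeffal and Djeffal [5] studied the kernel $(q+1)t^2-(q+2)t+t^{-q}$. Their Lemma 9 displays a step size that is independent of the dimension. Its proof gives a smaller step, and their iteration bounds retain a power of $n$. That display raises the question of which SDO problems can be solved with a step size and an iteration bound that are both free of $n$.

Song and Zhang [17] recently obtained $\widetilde O(\sqrt m)$ iterations, an improvement when $m\ll n$. For $m=\Omega(n^2)$, Huang et al. [10] obtained running time $m^{\omega+o(1)}$, where $\omega$ is the matrix multiplication exponent. In the smoothed model of Spielman and Teng [18], an arbitrary instance is perturbed at random. The smoothed bound for LO in [6] and the average-case bound for conic feasibility in [3] both keep the square root of the dimension. Smoothed bit complexity of SDO is treated in [22], and the rank and stability of solutions of random problems in [21]. Generic SDO problems are nondegenerate and strictly complementary [1]. Such conditions give error bounds and linear convergence of splitting methods [9, 11, 19], with constants that depend on the instance.

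In this paper we prove a smoothed error bound whose constant does not depend on the dimension. Let the data have norm at most one and let the noise level be $\sigma$. Suppose that the perturbed solution has norm at most $R$ and satisfies the Pataki inequalities with slack $\gamma N$. Outside an event of exponentially small probability, the constant is $O((R/(\sigma\gamma))^5)$ (Theorem 1). Up to a logarithm, the same quantity bounds the iterations of a large-update algorithm with step size $1/2$ (Theorem 3). For fixed $R,\sigma,\gamma$, the total work is $O(mn^2\log(2/\varepsilon))$. We know of no earlier smoothed iteration bound for SDO that is free of the dimension.

For large $n$, the slack hypothesis holds with high probability when $m/N$ is bounded away from one and $\Omega(N)$ of the constraints are purely random (Theorem 2). Theorem 4 also removes the hypothesis on $R$, for small $\sigma$ and for problems with at most $N/3$ original constraints that are normalized at a central point.

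Our algorithm is not that of [5]. Its iterates are positive definite and exactly centered, but infeasible, and its scaling is fixed. It is a form of the ADMM-based IPM of Lin, Ma, Ye and Zhang [12], with a semi-proximal term as in [8]. The new part is the probabilistic analysis. Our bound improves on $\sqrt n$ only when $R/(\sigma\gamma)=o(n^{1/10})$.

The proof uses a feature that LO lacks. An optimal basis in LO is square, whereas the matrices that govern nondegeneracy in SDO are rectangular inside the Pataki range. Noise makes rectangular matrices well conditioned. The difficulty is that these matrices depend on the solution, and hence on the noise. We handle this with a density formula based on the divided differences that appear in [5, Section 4].

Section 2 describes the model and the algorithm. Section 3 studies the perturbed solution, Section 4 derives the iteration bounds, and Section 5 concludes.

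We use the following notation. The space $S_n$ of symmetric matrices, $n\ge2$, has inner product $X\bullet S=Tr(XS)$ and identity matrix $E$. We put $N_r=r(r+1)/2$ and $N=N_n$, and identify $S_n$ with $\Re^N$ by an orthonormal basis. The Euclidean or Frobenius norm is $\|\cdot\|$, and the operator norm is $\|\cdot\|_2$. The positive and negative parts of $Z$ are $Z_\pm\succeq0$. The orthogonal projection onto $\mathcal H\subseteq S_n$ is $P_{\mathcal H}$. For a subspace $U\subseteq\Re^n$ with projector $\Pi_U$, we write $\mathcal S(U)$ for the symmetric matrices with range in $U$, so that $P_{\mathcal S(U)}Y=\Pi_UY\Pi_U$. The constants $c,c'>0$ and those in $O(\cdot)$ are absolute and may change between occurrences.

## 2 Preliminaries

### 2.1 The central path and the smoothed problem

Let $\mathcal A:S_n\to\Re^m$ be linear, with $m\le N$. We consider the pair

$$\min\{C\bullet X:\mathcal AX=b,\ X\succeq0\},\qquad \max\{b^Ty:\mathcal A^Ty+S=C,\ S\succeq0\}.$$

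A *solution* is a triple $(X^*,y^*,S^*)$ that satisfies

$$\mathcal AX=b,\qquad \mathcal A^Ty+S=C,\qquad XS=0,\qquad X,S\succeq0.\tag{1}$$

The solutions form a convex set. Replacing $XS=0$ by $XS=\mu E$, $\mu>0$, defines the central path. We identify a solution with $(Z^*,y^*)$, where $Z^*=X^*-S^*$, so that $X^*=Z^*_+$ and $S^*=Z^*_-$. Its *size* is $\|(Z^*,y^*)\|$. With $r=\operatorname{rank}X^*$, its *margin* is

$$\frac1N\min\{m-N_r,\ N-m-N_{n-r}\}.\tag{2}$$

The Pataki inequalities [1, 13] say that the margin is nonnegative for generic data. For example, let $m\approx N/2$ and let $n$ be large. They then allow $r/n$ between about $0.293$ and $0.707$, and every rank in $[0.35n,0.65n]$ has margin at least $0.07$.

Fix $0<\sigma\le1$ and arbitrary data with $\|\bar{\mathcal A}\|_2,\|\bar b\|,\|\bar C\|\le1$. The *smoothed problem* $(\mathcal A,b,C)$ is obtained by adding an independent centered Gaussian variable of variance $\sigma^2/N$ to each coordinate of $(\bar{\mathcal A},\bar b,\bar C)$.

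We use three known facts.

**(F1)** [4] Let $G$ be a $p\times p'$ standard Gaussian matrix, $p\le p'$. Each of the bounds $s_{\max}(G)\le\sqrt{p'}+\sqrt p+t$ and $s_{\min}(G)\ge\sqrt{p'}-\sqrt p-t$ fails with probability at most $e^{-t^2/2}$.

**(F2)** [20] Let $G$ be an $h\times h$ standard Gaussian matrix and $1\le d\le h/2$. With probability at least $1-c'e^{-cd^2}$, its $d$ smallest singular values are at most $c'd/\sqrt h$.

**(F3)** For $0<\rho\le1$, the projectors onto the $p$-dimensional subspaces of a given subspace of $\Re^n$ have a $\rho$-net in $\|\cdot\|_2$ with at most $(5/\rho)^{pn}$ elements. This is the volume bound applied to orthonormal frames.

By (F1), the event

$$\mathcal E=\{\|\mathcal A-\bar{\mathcal A}\|_2\le3\sigma,\ \|(b,C)-(\bar b,\bar C)\|\le3\sigma\}$$

has probability at least $1-2e^{-N/2}$. On $\mathcal E$ we have $\|\mathcal A\|_2\le4$. The Gaussian density $\varphi$ of $(b,C)$ satisfies

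$$\varphi(u')\ge e^{-4N\rho/\sigma}\varphi(u)\quad\text{if }\ \|u-(\bar b,\bar C)\|\le3\sigma,\ \ \|u'-u\|\le\rho\le\sigma.\tag{3}$$

### 2.2 The search directions

For $Z\in S_n$ and $\mu>0$, put

$$X=\tfrac12\big((Z^2+4\mu E)^{1/2}+Z\big),\qquad S=X-Z.\tag{4}$$

Then $X,S\succ0$ and $XS=\mu E$. Equivalently, $Z=\sqrt\mu\,\psi'(X/\sqrt\mu)$ for the logarithmic kernel $\psi(t)=(t^2-1)/2-\log t$.

Fix an $m\times m$ matrix $Q$ with $0\preceq Q\preceq16I$. The search direction solves

$$\begin{cases}\mathcal A\triangle X+Q\triangle y=b-\mathcal AX,\\ \mathcal A^T\triangle y+\triangle S=C-\mathcal A^Ty-S,\\ \triangle X+\triangle S=0.\end{cases}\tag{5}$$

Elimination leaves a system for $\triangle y$ with matrix $\mathcal A\mathcal A^T+Q$, which is almost surely positive definite. For $Q=0$, (5) is the infeasible Nesterov–Todd centering system with its scaling frozen at $E$. On $\mathcal E$ we may also take $Q=16I-\mathcal A\mathcal A^T$. Then (5) is solved by a constant number of products with $\mathcal A$ and $\mathcal A^T$, and $Q$ is never formed. Our proximity measure $\delta\ge0$ is given by

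$$\delta^2=\|\triangle X\|^2+\triangle y^TQ\triangle y.\tag{6}$$

### 2.3 The path following algorithm for SDO

An inner iteration moves $X$ and $S$ with step size $1/2$, which changes their difference to $Z+\triangle X$. Formula (4) then recenters them.

> **Input:** an accuracy $\varepsilon\in(0,1)$ and an update parameter $\theta\in(0,1)$.
>
> Set $Z:=0$, $y:=0$, $\mu:=1/n$.
>
> **While** $n\mu\ge\varepsilon$:
> 1. Set $\mu:=(1-\theta)\mu$ and evaluate (4)–(6).
> 2. **While** $\delta^2>3n\mu$: set $Z:=Z+\triangle X$, $y:=y+\triangle y$, and evaluate (4)–(6).
>
> **Output:** $(X,y+\triangle y,S)$.

We count each evaluation of (4)–(6) as one iteration. The algorithm does not need to know the noise level, the size or the margin.

## 3 The solution of the smoothed problem

### 3.1 The density of the solution

A pair $(Z,y)$ is a solution exactly when $\Phi(Z,y)=(b,C)$, where

$$\Phi(Z,y)=(\mathcal AZ_+,\ \mathcal A^Ty+Z_-).$$

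The map $\Phi$ is Lipschitz, and it is smooth where $Z$ is nonsingular. Let such a $Z$ have eigenvalues $z_i$ and orthonormal eigenvectors $u_i$. Use the basis of $S_n$ formed by $u_iu_i^T$ and $(u_iu_j^T+u_ju_i^T)/\sqrt2$, indexed by unordered pairs $\alpha=\{i,j\}$. In this basis, the derivative $M$ of $Z\mapsto Z_+$ is diagonal. Its entries are the divided differences of $\max\{t,0\}$:

$$M_\alpha=\begin{cases}1,&z_i,z_j>0,\\ z_i/(z_i+|z_j|),&z_i>0>z_j,\\ 0,&z_i,z_j<0.\end{cases}$$

We call pairs of the second kind *mixed*. Put $J=|\det D\Phi|$, and let $\mathcal O$ be the open set where $Z$ is nonsingular and $J>0$. The next lemma is a change of variables of Kac–Rice type. For centered Gaussian data, the law of the solution was studied in [2].

**Lemma 1.** *For nonsingular $Z$,*

$$J=\sum_{|I|=m}(\det\mathcal A_I)^2\prod_{\alpha\in I}M_\alpha\prod_{\alpha\notin I}(1-M_\alpha),\tag{7}$$

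*where $\mathcal A_I$ consists of the columns indexed by $I$ in the above basis. The map $\Phi$ is injective on $\mathcal O$. Almost surely, either there is no solution, or there is exactly one, which lies in $\mathcal O$ and has nonnegative margin. Given $\mathcal A$, the probability that a solution exists and lies in a measurable set $\mathcal B$ is $\int_{\mathcal B}\varphi(\Phi)J\,dZ\,dy$.*

*Proof.* We have $D\Phi(\dot Z,\dot y)=(\mathcal AM\dot Z,\ \mathcal A^T\dot y+(M-I)\dot Z)$. For diagonal $M$ with entries in $(0,1)$, a Schur complement shows that the absolute determinant of this map is $\det(I-M)\det(\mathcal AM(I-M)^{-1}\mathcal A^T)$. The Cauchy–Binet formula gives (7), and continuity extends it to entries in $[0,1]$. A nonzero term in (7) requires $N_r\le m\le N-N_{n-r}$.

The fibers of $\Phi$ are convex, and a point of $\mathcal O$ is isolated in its fiber. It is therefore the whole fiber. The image of $\{\det Z=0\}$ is null because $\Phi$ is Lipschitz. The image of the remaining points outside $\mathcal O$ is null by Sard's theorem. A change of variables on $\mathcal O$ finishes the proof. □

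For $1\le k\le n$ and $R\ge1$, define

$$a_k=\frac{\sigma k^2}{100N\sqrt n},\qquad H_k=\frac R{a_k\sqrt k},\qquad\text{so that}\quad 1\le H_k\le\frac{100R}\sigma\Big(\frac nk\Big)^{5/2}.\tag{8}$$

The following lemma is a quantitative form of strict complementarity.

**Lemma 2.** *Consider the event that $\mathcal E$ holds, a solution exists, and one of the intervals $(0,a_k)$, $(-a_k,0)$ contains at least $k$ eigenvalues of $Z^*$. Its probability is at most $2e^{-k^2/6}$.*

*Proof.* Fix $\mathcal A$ with $\|\mathcal A\|_2\le4$. Use the eigenvalues, the eigenvectors and $y$ as coordinates. By Lemma 1 and Weyl's integration formula, the density of the solution is a constant times $\varphi(\Phi)W$, where $W=J\prod_{i<j}|z_i-z_j|$.

The factors $|z_i-z_j|$ of the mixed pairs clear the denominators in (7). Hence, for fixed eigenvectors and signs,

$$W=\pi(|z_1|,\dots,|z_n|)\prod_{i<j,\ z_iz_j>0}|z_i-z_j|,$$

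where $\pi$ is a polynomial with nonnegative coefficients.

Let $T$ replace each positive $z_i$ by $z_i+\min\{z_i,a_k\}$. This map is injective. It does not decrease any $|z_i|$ or any $|z_i-z_j|$, and it doubles the eigenvalues in $(0,a_k)$. If there are at least $k$ of these, then $W\circ T\ge2^{k(k-1)/2}W$, and the Jacobian of $T$ is at least $2^k$. Also, $T$ moves $\Phi$ by at most $4a_k\sqrt n\le\sigma$.

Let $\mathcal B$ be the set where at least $k$ eigenvalues lie in $(0,a_k)$ and $\|\Phi-(\bar b,\bar C)\|\le3\sigma$. By (3),

$$1\ge\Pr(T\mathcal B\mid\mathcal A)\ge2^{k(k+1)/2}e^{-0.16k^2}\Pr(\mathcal B\mid\mathcal A)\ge e^{k^2/6}\Pr(\mathcal B\mid\mathcal A).$$

The same argument applies to the negative eigenvalues, where $\Phi$ moves by at most $a_k\sqrt n$. □

### 3.2 Singular values on subspaces

We next show that $\mathcal A$ remains sufficiently random after the solution has been revealed.

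**Definition 1.** A random $m\times N$ matrix $\mathcal A$ is *$s$-spread* if the following holds for both $B=\mathcal A$ and $B=\mathcal A^T$, and for every fixed unit vector $w$. Given the restriction of $B$ to $w^\perp$, the vector $Bw$ has a density of $L^2$ norm at most $\sqrt3$ with respect to some Gaussian law of covariance $\succeq(s^2/N)I$.

**Lemma 3.** *The smoothed matrix $\mathcal A$ is $\sigma$-spread. Conditionally on the solution being $(Z,y)$, with $\|(Z,y)\|\le R$ and $R\ge1$, it is $\sigma/(2R)$-spread.*

*Proof.* The first claim is immediate. By Lemma 1, the conditional density of $\mathcal A$ is proportional to

$$J\exp\Big(-\frac N{2\sigma^2}\big(\|\mathcal A-\bar{\mathcal A}\|^2+\|\mathcal AZ_+-\bar b\|^2+\|\mathcal A^Ty+Z_--\bar C\|^2\big)\Big).$$

Restrict it to a family $\mathcal A_0+vw^T$ or $\mathcal A_0+wv^T$, with $v$ variable. The exponential is Gaussian in $v$, with inverse covariance at most $N\sigma^{-2}(1+R^2)I$.

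Every minor of $\mathcal A$ is affine in $v$, so by (7) the factor $J$ is a sum of squares of affine functions. An affine function $f$ of a Gaussian vector satisfies $\mathbb Ef^4\le3(\mathbb Ef^2)^2$. Minkowski's inequality now gives $(\mathbb EJ^2)^{1/2}\le\sqrt3\,\mathbb EJ$. □

The restriction of $\mathcal A$ to a nonzero subspace $\mathcal H\subseteq S_n$ has $\min\{m,\dim\mathcal H\}$ singular values. We denote the smallest by $s_{\min}(\mathcal H)$. The next proof applies the random test vector of Sankar, Spielman and Teng [16] to a high moment.

**Lemma 4.** *There is an absolute constant $c_1\in(0,1]$ with the following property. If $\mathcal A$ is $s$-spread and a fixed subspace $\mathcal H$ satisfies $|\dim\mathcal H-m|\ge\ell>0$, then*

$$\Pr\big(s_{\min}(\mathcal H)\le c_1s\ell/N\big)\le e^{-\ell}.$$

*Proof.* We may round $\ell$ up to an integer. Let $B=\mathcal A|_{\mathcal H}$ if $\dim\mathcal H<m$, and $B=P_{\mathcal H}\mathcal A^T:\Re^m\to\mathcal H$ otherwise. The domain of $B$ has some dimension $d\le N$, and its codomain has dimension at least $d+\ell$.

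For a unit vector $w$ in the domain, let $D(w)=\operatorname{dist}(Bw,B(w^\perp))$. Under the conditioning of Definition 1, $D(w)$ is at least the norm of a fixed $\ell$-dimensional projection of $\mathcal Aw$ or $\mathcal A^Tw$. Under the reference Gaussian law, this projection has density at most $(N/(2\pi s^2))^{\ell/2}$. The unit ball of $\Re^\ell$ has volume at most $(2\pi e/\ell)^{\ell/2}$. Under that law, therefore,

$$\Pr(D(w)\le t)\le(t/t_0)^\ell,\qquad t_0=s\sqrt{\ell/(eN)},$$

and so $\mathbb ED(w)^{-\ell/2}\le2t_0^{-\ell/2}$. Put $p=\ell/4$. By the Cauchy–Schwarz inequality, $\mathbb ED(w)^{-p}\le\sqrt6\,t_0^{-p}$ under the true law.

If the unit vector $u$ minimizes $\|Bu\|$, then $|\langle u,w\rangle|D(w)\le s_{\min}(\mathcal H)$. Take $w$ uniform on the sphere and independent of $\mathcal A$. For a standard Gaussian vector $g\in\Re^d$,

$$\mathbb E_w|\langle u,w\rangle|^p=\mathbb E|g_1|^p/\mathbb E\|g\|^p\ge(c\sqrt{\ell/N})^p.$$

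Hence $\mathbb E\,s_{\min}(\mathcal H)^{-p}\le\sqrt6\,(c'N/(s\ell))^p$. Markov's inequality gives the result for small $c_1$. □

We shall pass from nets to all subspaces by the following observation. Let $\|\mathcal A\|_2\le4$, $\dim U=\dim U'$ and $\|\Pi_U-\Pi_{U'}\|_2\le\rho$. Then $\|P_{\mathcal S(U)}-P_{\mathcal S(U')}\|_2\le2\rho$. Thus corresponding singular values of $\mathcal A$ on $\mathcal S(U)$ and on $\mathcal S(U')$ differ by at most $8\rho$. The same holds for the orthogonal complements.

**Lemma 5.** *Let $\mathcal A$ be $s$-spread, with $s,\gamma\in(0,1]$, and put*

$$\beta=\frac{c_1s\gamma}4,\qquad k=\Big\lfloor\frac{\gamma n}{16\log(50/\beta)}\Big\rfloor.$$

*Fix $U_1,U_2\subseteq\Re^n$ with $\dim\mathcal S(U_1)\le m-\gamma N$ and $\dim\mathcal S(U_2)\le N-m-\gamma N$. Outside an event of probability $2e^{-\gamma N/4}$, the bound $\|\mathcal A\|_2\le4$ implies the following.*

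*(i) If $U\supseteq U_1$ and $\dim U\le\dim U_1+2k$, then $\|\mathcal AY\|\ge\beta\|Y\|$ for all $Y\in\mathcal S(U)$.*

*(ii) If $U\supseteq U_2$ and $\dim U\le\dim U_2+2k$, then $\operatorname{dist}(\mathcal A^Tv,\mathcal S(U))\ge\beta\|v\|$ for all $v\in\Re^m$.*

*Proof.* It suffices to treat subspaces $U$ of the largest permitted dimension. For these,

$$\dim\mathcal S(U)\le\dim\mathcal S(U_i)+2kn\le\dim\mathcal S(U_i)+\gamma N/2.$$

By Lemma 4, the required inequality holds for any fixed $U$, with $2\beta$ in place of $\beta$, except with probability $e^{-\gamma N/2}$. By (F3), the spaces $U\cap U_i^\perp$ have a $\beta/10$-net with at most $(50/\beta)^{2kn}\le e^{\gamma N/4}$ elements. A union bound and the preceding observation complete the proof. □

### 3.3 The error bound

**Definition 2.** Let $\kappa,R\ge1$. A solution of size at most $R$ is *$(\kappa,R)$-stable* if

$$\begin{aligned}&\|X-X^*\|^2+\|y-y^*\|^2+\|S-S^*\|^2\\&\qquad\le\kappa\big(X\bullet S^*+X^*\bullet S+\|b-\mathcal AX\|^2+\|C-\mathcal A^Ty-S\|^2\big)\end{aligned}\tag{9}$$

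for all $y$ and all $X,S\succeq0$ with $\|X\|,\|S\|\le6R$.

The proof below splits a matrix into a part of low rank and a part of small operator norm, a device familiar from low-rank recovery [15].

**Theorem 1.** *Let $R\ge1$, $0<\gamma\le1/4$ and $\Lambda=R/(\sigma\gamma)$. With probability at least $1-6\exp(-cn^2/\Lambda^3)$, the event $\mathcal E$ holds, and every solution of the smoothed problem with size at most $R$ and margin at least $\gamma$ is $(\kappa,R)$-stable with $\kappa=O(\Lambda^5)$.*

*Proof.* Take $\beta$ and $k$ from Lemma 5 with $s=\sigma/(2R)$, so that $\beta=c_1/(8\Lambda)$. If $k=0$, then $n=O(\Lambda\log\Lambda)$, and the claim is empty for small $c$. Otherwise $k\ge c\gamma n/\log\Lambda$.

Condition on a solution with the stated size and margin. By Lemma 3, we may apply Lemma 5 to $U_1=\operatorname{range}X^*=\ker S^*$ and $U_2=\operatorname{range}S^*=\ker X^*$. We discard its exceptional event, the event of Lemma 2, and the complement of $\mathcal E$. Their total probability is at most

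$$2e^{-\gamma N/4}+2e^{-k^2/6}+2e^{-N/2}\le6\exp(-cn^2/\Lambda^3).$$

Let $X\succeq0$ with $\|X\|\le6R$. Write $X=X_1+X_2$, where $X_1$ is the spectral part that belongs to the $k$ largest eigenvalues. Then $\|X_2\|_2\le6R/\sqrt k$. Let $U$ be spanned by the range of $X_1$ and the eigenvectors of $S^*$ with eigenvalue less than $a_k$. Then $U\supseteq U_1$ and $\dim U\le\dim U_1+2k$.

The projector $\Pi'=E-\Pi_U$ satisfies $a_k\Pi'\preceq S^*$ and $X_1\Pi'=0$. Therefore

$$\|X\Pi'\|^2=Tr(\Pi'X_2^2)\le\|X_2\|_2\,Tr(\Pi'X)\le6H_k\,X\bullet S^*.$$

So $d_1=\operatorname{dist}(X,\mathcal S(U))$ satisfies $d_1^2\le2\|X\Pi'\|^2\le12H_k\,X\bullet S^*$. Since $X^*\in\mathcal S(U)$, Lemma 5(i) gives

$$\|X-X^*\|\le d_1+\beta^{-1}\big(\|b-\mathcal AX\|+4d_1\big).$$

Now exchange the roles of the primal and dual matrices. This gives $U'\supseteq U_2$ with $\dim U'\le\dim U_2+2k$, such that $d_2=\operatorname{dist}(S,\mathcal S(U'))$ satisfies $d_2^2\le12H_k\,X^*\bullet S$. Put $R_d=C-\mathcal A^Ty-S$. Then $\mathcal A^T(y-y^*)=S^*-S-R_d$ and $S^*\in\mathcal S(U')$. Lemma 5(ii) gives

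$$\|y-y^*\|\le\beta^{-1}(d_2+\|R_d\|),\qquad\|S-S^*\|\le4\|y-y^*\|+\|R_d\|.$$

Thus (9) holds with $\kappa=O(H_k/\beta^2)$. By (8), this is $O(\Lambda^{9/2}\log^{5/2}\Lambda)=O(\Lambda^5)$. □

### 3.4 A lower bound for the margin

We now verify the margin hypothesis under the condition

$$\operatorname{rank}\bar{\mathcal A}\le m-\nu N,\qquad m\le(1-\nu)N,\qquad\nu>0.\tag{10}$$

The first inequality holds when at least $\nu N$ constraints consist of noise alone. We show that a small margin would create many directions of small curvature, and that this is improbable.

**Lemma 6.** *Assume (10). Let $0<\gamma\le c\nu$ with $c$ sufficiently small, let $n\ge\gamma^{-2}$, and put $j=\lceil\gamma N\rceil$. Outside an event of probability $e^{-n^2}$, the bound $\|\mathcal A\|_2\le4$ implies the following. On every space $\mathcal H$ of the form $\mathcal S(U)$ or $\mathcal S(U)^\perp$ with $|\dim\mathcal H-m|\le j$, at least $j$ singular values of $\mathcal A$ are at most $\xi=c'\gamma/\sqrt\nu$.*

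*Proof.* Put $h=\lceil\nu N\rceil$. After a rotation of $\Re^m$, the last $h$ rows of $\mathcal A$ form a centered Gaussian matrix $\mathcal A_2$, independent of the other rows $\mathcal A_1$. Fix $\mathcal H$ and condition on $\mathcal A_1$. Almost surely, $\mathcal H_1=\mathcal H\cap\ker\mathcal A_1$ has dimension $h+\dim\mathcal H-m$.

By (F2), an $h\times h$ centered Gaussian matrix with entry variance $\sigma^2/N$ has norm $O(\gamma/\sqrt\nu)$ on some subspace of dimension $2j$, except with probability $c'e^{-cj^2}$.

Suppose that $\dim\mathcal H\le m$. Complete $\mathcal A_2|_{\mathcal H_1}$ to such a square matrix with at most $j$ independent columns. Intersecting the above subspace with $\mathcal H_1$ leaves at least $j$ dimensions on which $\mathcal A$ has norm $O(\gamma/\sqrt\nu)$.

Suppose that $\dim\mathcal H>m$. Apply the same fact to the first $h$ rows of $P_{\mathcal H_1}\mathcal A_2^T$, written in an orthonormal basis of $\mathcal H_1$, and intersect with the kernel of the remaining rows. We obtain a $j$-dimensional space of vectors $v_2$ with $\|P_{\mathcal H_1}\mathcal A_2^Tv_2\|=O(\gamma/\sqrt\nu)\|v_2\|$. The range of $P_{\mathcal H}\mathcal A_1^T$ is $\mathcal H\cap\mathcal H_1^\perp$. So we can choose $v_1$, linearly in $v_2$, with $P_{\mathcal H}\mathcal A^T(v_1,v_2)=P_{\mathcal H_1}\mathcal A_2^Tv_2$. This again gives $j$ small singular values.

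Finally, use $\gamma$-nets from (F3) for all dimensions of $U$. This adds $8\gamma$ to the bound. The failure probability is at most $2(n+1)(5/\gamma)^{n^2}c'e^{-cj^2}\le e^{-n^2}$, since $j^2\ge n^2/(4\gamma^2)$ and $\gamma$ is small. □

For $(Z,y)\in\mathcal O$, put $\mathcal F=\mathcal S(\operatorname{range}Z_+)$ and $\mathcal T=\mathcal S(\operatorname{range}Z_-)^\perp$. Thus $\mathcal T$ is spanned by $\mathcal F$ and the mixed basis matrices. For a mixed pair $\alpha$, let $h_\alpha=M_\alpha/(1-M_\alpha)$, the positive eigenvalue divided by the modulus of the negative one. Define the quadratic forms

$$f_1(Y)=\sum_{\alpha\text{ mixed}}Y_\alpha^2/h_\alpha\quad\text{on }\ \mathcal N_1=\mathcal T\cap\ker\mathcal A,$$

$$f_2(v)=\sum_{\alpha\text{ mixed}}h_\alpha(\mathcal A^Tv)_\alpha^2\quad\text{on }\ \mathcal N_2=\{v:P_{\mathcal F}\mathcal A^Tv=0\}.$$

**Lemma 7.** *Let $0<\gamma\le1$, $j=\lceil\gamma N\rceil$ and $\lambda=\sigma\gamma/(20R)$. Consider the event that $\mathcal E$ holds and there is a solution of size at most $R$ at which $f_1$ or $f_2$ has at least $j$ eigenvalues in $[0,\lambda]$. Its probability is at most $2e^{-j/3}$.*

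*Proof.* Fix $\mathcal A$ and define

$$\Phi_1=\Phi-(0,\lambda Z_+),\qquad\Phi_2=\Phi+(\lambda y,0).$$

Both maps are injective on $\mathcal O$. To see this, let $\hat X,\hat y,\hat S$ be the differences of $Z_+,y,Z_-$ at two points with the same image. Complementarity gives $\hat X\bullet\hat S\le0$. Equality of the images gives $\hat X\bullet\hat S=\lambda\|\hat X\|^2$ for $\Phi_1$, and $\hat X\bullet\hat S=\lambda\|\hat y\|^2$ for $\Phi_2$. So the two points have the same image under $\Phi$, and they coincide by Lemma 1.

We next compute the Jacobians. Let $F_i$ be the positive semidefinite operator of $f_i$ on $\mathcal N_i$. Write $(\dot b,\dot C)=D\Phi(\dot Z,\dot y)$, $\dot X=M\dot Z$ and $\dot S=(M-I)\dot Z$. Then $\dot X\in\mathcal T$, $\dot S\perp\mathcal F$, and $\dot X_\alpha=-h_\alpha\dot S_\alpha$ for mixed $\alpha$.

If $\dot b=0$, then $\dot X\in\mathcal N_1$, and $Y\bullet\dot C=Y\bullet\dot S=-Y\bullet F_1\dot X$ for all $Y\in\mathcal N_1$. Since $\dot C$ is arbitrary, $F_1$ is invertible and $\dot X=-F_1^{-1}P_{\mathcal N_1}\dot C$.

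If $\dot C=0$, then $\dot y\in\mathcal N_2$, and $v^T\dot b=\mathcal A^Tv\bullet\dot X=v^TF_2\dot y$ for all $v\in\mathcal N_2$. In the same way, $\dot y=F_2^{-1}P_{\mathcal N_2}\dot b$.

The matrices $D\Phi_i(D\Phi)^{-1}$ are block triangular, so

$$|\det D\Phi_i|=J\det(I+\lambda F_i^{-1}).$$

Let $\mathcal B_i\subseteq\mathcal O$ be the set where $\|(Z,y)\|\le R$, $\|\Phi-(\bar b,\bar C)\|\le3\sigma$, and $f_i$ has at least $j$ eigenvalues in $[0,\lambda]$. On $\mathcal B_i$ we have $|\det D\Phi_i|\ge2^jJ$ and $\|\Phi_i-\Phi\|\le\lambda R$. Injectivity, (3) and Lemma 1 give

$$1\ge\int_{\mathcal B_i}\varphi(\Phi_i)|\det D\Phi_i|\ge2^je^{-j/5}\Pr(\mathcal B_i\mid\mathcal A)\ge e^{j/3}\Pr(\mathcal B_i\mid\mathcal A).\qquad\square$$

**Theorem 2.** *There is an absolute constant $c_2>0$ with the following property. Assume (10), let $R\ge1$, and suppose that*

$$\gamma=c_2(\sigma/R)^4\nu^6,\qquad n\ge\gamma^{-2}.$$

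*With probability at least $1-9e^{-c\gamma n^2}$, every solution of the smoothed problem with size at most $R$ has margin at least $\gamma$.*

*Proof.* Put $k=\lfloor\nu n/48\rfloor$, $j=\lceil\gamma N\rceil$ and $\beta=c_1\sigma\nu/(8R)$. For small $c_2$ we have $k\ge1$ and $j\le\nu N/8$. We work on $\mathcal E$ and discard the exceptional events of Lemmas 2, 6 and 7.

Consider a solution of size at most $R$. Its margin is nonnegative, so

$$rn\ge N-N_{n-r}\ge m\ge\nu N,\qquad(n-r)n\ge N-N_r\ge N-m\ge\nu N.$$

There are therefore $r(n-r)\ge\nu N/2$ mixed pairs. At most $3k$ eigenvalues of $Z^*$ have modulus outside $[a_k,R/\sqrt k]$. Let $\mathcal M$ be the span of the mixed basis matrices that involve none of these eigenvalues. Then $\dim\mathcal M\ge\nu N/2-3kn\ge3\nu N/8$, and $H_k^{-1}\le h_\alpha\le H_k$ on $\mathcal M$.

The spaces $\mathcal H_1=\mathcal F\oplus\mathcal M$ and $\mathcal H_2=\mathcal T\cap\mathcal M^\perp$ are determined by the solution. By Lemmas 3 and 4, we may discard a further event of probability $2e^{-\nu N/4}$ and assume that $s_{\min}(\mathcal H_i)\ge\beta$ whenever $|\dim\mathcal H_i-m|\ge\nu N/4$. The total discarded probability is at most $9e^{-c\gamma n^2}$.

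With $\xi$ and $\lambda$ from Lemmas 6 and 7, (8) shows that for small $c_2$,

$$100H_k(\xi/\beta)^2\le c'\gamma^2(R/\sigma)^3\nu^{-11/2}\le\lambda.\tag{11}$$

In particular $\xi\le\beta/2$. Suppose that the margin is less than $\gamma$. There are two cases.

*Case 1: $m-j\le\dim\mathcal F\le m$.* Then $\dim\mathcal H_1\ge m+\nu N/4$. Lemma 6 gives a $j$-dimensional space of matrices $Y\in\mathcal F$ with $\|\mathcal AY\|\le\xi\|Y\|$. Let $Y'\in\mathcal H_1$ be the least-norm solution of $\mathcal AY'=\mathcal AY$. It is linear in $Y$, and $\|Y'\|\le(\xi/\beta)\|Y\|\le\|Y\|/2$. The matrices $Y-Y'$ form a $j$-dimensional subspace of $\mathcal N_1$. On it,

$$f_1(Y-Y')\le H_k\|Y'\|^2\le4H_k(\xi/\beta)^2\|Y-Y'\|^2.$$

*Case 2: $m\le\dim\mathcal T\le m+j$.* Then $\dim\mathcal H_2\le m-\nu N/4$. Lemma 6 gives a $j$-dimensional space of vectors $v$ with $\|P_{\mathcal T}\mathcal A^Tv\|\le\xi\|v\|$. Let $v'$ be the least-norm solution of $P_{\mathcal H_2}\mathcal A^Tv'=P_{\mathcal H_2}\mathcal A^Tv$, so that $\|v'\|\le(\xi/\beta)\|v\|$. Since $\mathcal F\subseteq\mathcal H_2$, the vectors $v-v'$ form a $j$-dimensional subspace of $\mathcal N_2$. On it,

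$$f_2(v-v')\le H_k\|P_{\mathcal M}\mathcal A^T(v-v')\|^2\le H_k(5\xi/\beta)^2\|v\|^2\le100H_k(\xi/\beta)^2\|v-v'\|^2.$$

In either case, (11) and the Courant–Fischer theorem give $j$ eigenvalues in $[0,\lambda]$. This is the event of Lemma 7, which we discarded. □

## 4 Analysis of algorithm

### 4.1 Decrease of the distance during an inner iteration

The argument of this subsection is deterministic. It is the standard contraction argument for splitting methods (compare [8, 9, 12]), with the barrier term retained. Fix a solution and put

$$\Gamma=\|Z-Z^*\|^2+(y-y^*)^TQ(y-y^*),\qquad\eta=X\bullet S^*+X^*\bullet S\ge0.$$

An update of $\mu$ does not change $\Gamma$. Let $\Gamma^+$ be its value after an inner iteration, and let $D$ be the distance from $(X,y+\triangle y,S)$ to the solution.

**Lemma 8.** *Suppose that $\|\mathcal A\|_2\le4$ and that the solution is $(\kappa,R)$-stable. After every evaluation of (4)–(6),*

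$$\triangle X\bullet(Z-Z^*)+\triangle y^TQ(y-y^*)=n\mu-\eta-\delta^2,\tag{12}$$

$$D^2\le33\kappa(\eta+\delta^2),\qquad\Gamma\le1100\kappa(\eta+\delta^2).\tag{13}$$

*Every inner iteration satisfies*

$$\Gamma^+\le\Gamma-\tfrac13(\eta+\delta^2)\le\Big(1-\frac1{3300\kappa}\Big)\Gamma.\tag{14}$$

*Proof.* Let hats denote differences from the solution. By (5),

$$\mathcal A(\hat X+\triangle X)=-Q\triangle y,\qquad\hat S-\triangle X=-\mathcal A^T(\hat y+\triangle y).$$

Hence $(\hat X+\triangle X)\bullet(\hat S-\triangle X)=(\hat y+\triangle y)^TQ\triangle y$. Expanding, and using $\hat X\bullet\hat S=n\mu-\eta$, we obtain (12). It follows that $\Gamma^+=\Gamma+2n\mu-2\eta-\delta^2$. An inner iteration has $\delta^2>3n\mu$, which gives the first inequality in (14).

Thus $\Gamma$ never exceeds its initial value, which is at most $16R^2$. So $\|Z\|\le5R$ and $\|X\|^2+\|S\|^2=\|Z\|^2+2n\mu\le27R^2$. We may therefore apply (9) to $(X,y+\triangle y,S)$. By (5), its residuals satisfy

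$$\|b-\mathcal AX\|^2\le32\delta^2,\qquad\|C-\mathcal A^T(y+\triangle y)-S\|^2\le\delta^2.\tag{15}$$

This proves the bound on $D$. The bound on $\Gamma$ follows from $\Gamma\le32D^2+2\delta^2$, and it gives the second inequality in (14). □

### 4.2 Iteration bound

**Lemma 9.** *Under the assumptions of Lemma 8, the algorithm stops after at most*

$$2+\frac1\theta\log\frac1\varepsilon+3300\kappa\log\frac{16R^2}{(1-\theta)\varepsilon}$$

*iterations. Its output has $X,S\succ0$ and $X\bullet S<\varepsilon$. Both residuals have norm at most $10\sqrt\varepsilon$, and the distance to the solution is at most $400\kappa\sqrt\varepsilon$.*

*Proof.* There are at most $1+\theta^{-1}\log(1/\varepsilon)$ updates of $\mu$. Before any inner iteration, (14) and $\Gamma^+\ge0$ give $\Gamma\ge\delta^2/3>n\mu\ge(1-\theta)\varepsilon$. Initially $\Gamma\le16R^2$, so (14) gives the stated count.

At termination, $\delta^2\le3n\mu<3\varepsilon$, and (15) bounds the residuals. By (12) and (13),

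$$\eta+\delta^2\le n\mu+\delta\sqrt\Gamma\le n\mu+550\kappa\delta^2+\tfrac12(\eta+\delta^2).$$

Hence $\eta+\delta^2\le3302\kappa\varepsilon$, and (13) bounds $D$. □

**Theorem 3.** *Let $R\ge1$, $0<\gamma\le1/4$, $\Lambda=R/(\sigma\gamma)$ and $\theta=1/2$. For every choice of $(\bar{\mathcal A},\bar b,\bar C)$ as in Section 2.1, the following holds with probability at least $1-6\exp(-cn^2/\Lambda^3)$.*

*If the smoothed problem has a solution of size at most $R$ and margin at least $\gamma$, then for every $\varepsilon\in(0,1)$ the algorithm stops after*

$$O\Big(\Lambda^5\log\frac{2R}\varepsilon\Big)$$

*iterations. Its output has $X,S\succ0$, $X\bullet S<\varepsilon$, residuals of norm at most $10\sqrt\varepsilon$, and distance $O(\Lambda^5\sqrt\varepsilon)$ from the solution.*

*Proof.* Combine Theorem 1 and Lemma 9. □

With $Q=16I-\mathcal A\mathcal A^T$, an iteration costs $O(mn^2)$ operations and one spectral decomposition of order $n$, which we count as $O(n^3)$ operations. The margin hypothesis implies $m\ge\gamma N$. For fixed $\Lambda$, the total cost is therefore $O(mn^2\log(2/\varepsilon))$, while the input consists of $\Theta(mn^2)$ numbers.

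### 4.3 Problems with a central starting point

We finish with a result that assumes nothing about the perturbed solution. As in [5], take a strictly feasible primal-dual pair with linearly independent constraints. Suppose that there are $m_1\le N/3$ constraints.

Choose a point of the central path. A congruence and a scaling of the objective make both of its matrices equal to $X^0=E/\sqrt n$. Replace the cost matrix by the dual slack, which changes the objective by a constant, and orthonormalize the constraints. The resulting equivalent problem has data

$$\bar{\mathcal A}_1\bar{\mathcal A}_1^T=I,\qquad\bar b_1=\bar{\mathcal A}_1X^0,\qquad\bar C=X^0.\tag{16}$$

Append $h=\lceil\sigma N\rceil$ empty constraints $0\bullet X=0$, and smooth all the data as in Section 2.1. The appended constraints become purely random. We call the result the *padded smoothed problem*.

**Lemma 10.** *Let $\sigma$ be at most a sufficiently small absolute constant, and let $n\ge\sigma^{-2}$. With probability $1-O(e^{-cn})$, the padded smoothed problem has a solution of size $O(\sigma^{-3})$.*

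*Proof.* We discard a bounded number of events, each of probability $O(e^{-cn})$. Outside such an event, a centered Gaussian $Y\in S_n$ with covariance $\preceq I/N$ has $\|Y\|_2=O(1/\sqrt n)$. Indeed, $w^TYw$ has variance at most $1/N$ for each of the at most $9^n$ points $w$ of a $1/4$-net of the unit sphere. In particular, $\frac12X^0\preceq C\preceq\frac32X^0$, so $y=0$ is strictly dual feasible.

*Primal feasibility.* Put $g=b-\bar b$ and $g'=(\mathcal A-\bar{\mathcal A})X^0$, and define $\mathcal A'Y=\mathcal AY-(X^0\bullet Y)g'$. Then $\mathcal A'$, $g$ and $g'$ are independent, and $g$ and $g'$ have the same law. Subscripts 1 and 2 refer to the original and the appended rows.

The singular values of $\mathcal A_1'$ are at least $1-3\sigma\ge1/2$. Given $\mathcal A_1'$, the least-norm solution $Y_1$ of $\mathcal A_1'Y_1=g_1$ is centered Gaussian with covariance $\preceq4\sigma^2I/N$. So $\|Y_1\|_2=O(\sigma/\sqrt n)$.

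The space $\mathcal K=\ker\mathcal A_1'\cap(X^0)^\perp$ has dimension at least $N/2$. Let $Y_2\in\mathcal K$ be the least-norm solution of $\mathcal A_2'Y_2=g_2-\mathcal A_2'Y_1$, and condition on $\mathcal A_1'$ and $g_1$. Since $Y_1\perp\mathcal K$, the right-hand side is independent of the centered Gaussian matrix $\mathcal A_2'|_{\mathcal K}$. By (F1), the right-hand side has norm $O(\sigma\sqrt{h/N})$, and the matrix has singular values at least $\sigma/2$. Thus $\|Y_2\|=O(\sqrt\sigma)$. The direction of $Y_2$ is uniform in $\mathcal K$, by rotational invariance. Representing it as a normalized Gaussian vector gives $\|Y_2\|_2=O(\sqrt{\sigma/n})$.

For small $\sigma$, the matrix $Y=Y_1+Y_2$ therefore satisfies $\mathcal A'Y=g$ and $\|Y\|_2\le1/(10\sqrt n)$. Construct $Y'$ from $g'$ in the same way, and put

$$X=X^0+Y-tY',\qquad t=\frac{1+X^0\bullet Y}{1+X^0\bullet Y'}\in(0,11/9].$$

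Then $X^0\bullet X=t$, so $\mathcal AX=\bar b+g-tg'+tg'=b$. Moreover, $\frac12X^0\preceq X\preceq\frac32X^0$. Both problems are strictly feasible, and a solution exists.

*Size.* Orthogonality gives $X^*\bullet C+X\bullet S^*=X\bullet C\le9/4$, so $Tr(X^*)+Tr(S^*)\le5\sqrt n$. Apply Lemma 5 to the unconditioned $\mathcal A$, with $s=\gamma=\sigma$ and $U_1=U_2=\{0\}$. Here $\beta=c_1\sigma^2/4$ and $k\ge c\sigma^2n$.

Split off the $k$ largest eigenvalues of $X^*$ and of $S^*$. The remainders have Frobenius norm at most $d=5\sqrt{n/k}=O(1/\sigma)$. The two parts of Lemma 5 give

$$\|X^*\|\le d+\beta^{-1}(\|b\|+4d),\qquad\|y^*\|\le\beta^{-1}(\|C\|+d).$$

Finally, $\|S^*\|\le\|C\|+4\|y^*\|$. All three norms are $O(\sigma^{-3})$. □

**Theorem 4.** *There are absolute constants $\sigma_0,p>0$ with the following property. Let $0<\sigma\le\sigma_0$ and $n\ge\sigma^{-p}$, and take any problem of the form (16) with $m_1\le N/3$. With probability $1-O(e^{-cn})$, the padded smoothed problem has a unique solution, and for every $\varepsilon\in(0,1)$ the algorithm with $\theta=1/2$ stops after at most*

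$$\sigma^{-p}\log(2/\varepsilon)$$

*iterations, at distance at most $\sigma^{-p}\sqrt\varepsilon$ from that solution.*

*Proof.* Lemma 10 gives a solution of size at most $R=c'\sigma^{-3}$, and Lemma 1 gives uniqueness. Condition (10) holds with $\nu=\sigma$, so Theorem 2 gives a margin of at least $\gamma=c\sigma^{22}$. Now apply Theorem 3 with $\Lambda=O(\sigma^{-26})$. For large $p$ and $n\ge\sigma^{-p}$, the condition $n\ge\gamma^{-2}$ holds and all failure probabilities are $O(e^{-cn})$. □

## 5 Conclusion

Outside an event of exponentially small probability, a smoothed SDO problem whose solution has size at most $R$ and margin at least $\gamma$ satisfies an error bound that depends only on $R/(\sigma\gamma)$. For fixed values of these parameters, a large-update path following method solves it with a dimension-free number of iterations and linear work per digit. Both hypotheses hold with high probability for the padded problems of Theorem 4.

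We have not optimized the exponents, and those obtained for Theorem 4 are far too large to predict practical behavior. The results do not cover ranks at the ends of the Pataki range, and they are not dimension-free when $m=o(n^2)$. It also remains open whether a feasible kernel-based method such as that of [5] has a comparable smoothed bound.
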